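\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand\keywords[1]{\textbf{Keywords}: #1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}

\title{Neural Residual Iteration with Nonsmooth Activations:\\ Sharp Finite-Width Rates in $H^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinterm\"uller and Ning proved that, for $C_b^3$ activations, the neural residual iteration (NeRI) flow of a two-layer network of width $m$ stays within $O_{\PP}((\log m)/\sqrt m)$ of a kernel flow in $H^1$ on fixed time intervals. We study how far the smoothness requirement can be lowered. Our setting consists of second-order quasilinear operators with $BV$ coefficients and networks with centered output, whose bounded initialization has unit inner weights and a Lipschitz bias density. We prove a finite-width estimate for every activation whose derivative has locally bounded variation. For $\sigma(z)=z_+^q$ with $q\ge1$ and a nonzero initial residual, the rate $(\log m)/\sqrt m$ holds if and only if $q\ge3/2$. For $1\le q<3/2$ the exact order is $m^{-(2q-1)/4}$, which is $m^{-1/4}$ for ReLU trained with generalized gradients of the exact weak pairing. The slower rate in width comes with a gain in time. For strongly monotone problems in one dimension, ReLU networks of width polynomial in $1/\varepsilon$ reach $H^1$-error $\varepsilon$ in time $O(\log(1/\varepsilon))$. On an explicit interface problem, every fixed $C_b^3$ activation needs time at least $c\,\varepsilon^{-4/3}$, at any width.
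\end{abstract}

\keywords{neural residual iteration, lazy training, ReLU, finite-width lower bounds, neural tangent kernel}

\section{Introduction}

Weak formulations of second-order elliptic equations ask for only one derivative of the trial function. Neural solvers built on them, such as the deep Ritz method \cite{EYu}, can therefore use networks that are merely Lipschitz. Hinterm\"uller and Ning \cite{HN} recently introduced neural residual iteration (NeRI), which extends the deep Ritz update to equations $\A(u)=f$ without an energy. Its continuous-time form is
\begin{equation}\label{eq:neri}
 \dot\theta_t=-(D_\theta u_{\theta_t})^*\bigl(\A(u_{\theta_t})-f\bigr).
\end{equation}
For two-layer networks of width $m$, they show that $u_{\theta_t}$ remains within $O_{\PP}((\log m)/\sqrt m)$ of a frozen-kernel flow in $H^1(\Omega)$ on each fixed time interval \cite[Theorem~5.8]{HN}. Their proof bounds the parameter Hessian in $H^1(\Omega)$, and so it uses three derivatives of the activation.

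Smoothness requirements of this kind are common when the neural tangent kernel (NTK) \cite{Jacot} and lazy training \cite{Chizat} are applied to differential equations. Cohen, Jiang and Sirignano \cite{CJS} analyze a strong-form relative of \eqref{eq:neri} for $C_b^4$ activations, and Gao, Gu and Ng \cite{GGN} treat empirical strong-form losses for the cubed ReLU. The tight lazy-training bounds of Boix-Adser\`a and Littwin \cite{BL} assume a Lipschitz Jacobian. For losses that involve only function values, ReLU is handled by showing that few neurons switch on or off at a given input \cite{Du}. This gives, for instance, an $O(m^{-1/4})$ upper bound on the linearization error in $L^2$ \cite{CYLW}.

These arguments do not reach ReLU in $H^1(\Omega)$. The derivative of a ReLU neuron with respect to its bias is a step function, so the finite-width tangent operator does not take values in $H^1(\Omega)$. Moreover, the neurons that switch change $\nabla u_\theta$ by an amount of order one, so they cannot be treated as a remainder. Wojtowytsch \cite{Woj} notes the difficulty of gradient training with ReLU in the deep Ritz method and points to softplus as a remedy. Esteve-Yag\"ue, Tsai and Osher \cite{ETO} identify the interface terms that pointwise differentiation misses for residual losses. In one dimension, Cai et al.\ \cite{CDFH} use derivatives with respect to the breakpoints in a block Newton method.

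In this work, we determine the finite-width error of NeRI for such activations. We consider quasilinear operators with $BV$ coefficients and two-layer networks whose initial output is subtracted. The initialization is bounded, with unit inner weights and a Lipschitz bias density (Assumptions~\ref{ass:op} and~\ref{ass:net}). Let $v_t$ be the flow of the infinite-width NTK. For $\sigma(z)=z_+^q$, $\A(0)\ne f$ and fixed $T>0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:main}
 \sup_{t\le T}\|u_{\theta_t}-v_t\|_{H^1}
 \quad
 \begin{cases}
  =O_{\PP}\bigl((\log m)/\sqrt m\bigr), & q\ge 3/2,\\[2pt]
  \text{is of exact order } m^{-(2q-1)/4}\text{ in probability}, & 1\le q<3/2 .
 \end{cases}
\end{equation}
The lower bound holds at every sufficiently small fixed time, with any deterministic function in place of $v_t$. No deterministic correction of the kernel flow can therefore remove it. The upper bound covers all activations with $\sigma'\in BV_{\rm loc}$. It gives the rate of \cite{HN} whenever $\sigma\in H^2_{\rm loc}$, and it gives $O_{\PP}(m^{-1/4})$ for softplus uniformly in the sharpness. For ReLU itself, we differentiate the exact weak pairing, so the interface terms are included.

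The exponent $1/4$ has a simple explanation. Each neuron moves by about $m^{-1/2}$, so about $\sqrt m$ neurons switch at a given point, and each changes $\nabla u_\theta$ there by about $m^{-1/2}$. The mean of these changes is part of the kernel dynamics, and their fluctuation has size $m^{-1/4}$. The main difficulty is to show that the discontinuous feedback neither amplifies nor cancels this fluctuation. We couple the network to independent neurons, as in propagation of chaos \cite{Sznitman}, and prove a one-sided Lipschitz estimate relative to configurations whose hyperplanes are well spread. This estimate is in the spirit of the weak--strong stability estimates of Carrillo et al.\ \cite{CCHS} for discontinuous interactions.

We also show that smoothness has a cost in training time. The modulus of $\sigma'$ that bounds the finite-width error also limits how fast the kernel flow resolves small scales. Uniform exponential convergence is possible only if $d=1$ and $\sigma$ has a kink. For ReLU in one dimension, the NTK is coercive on $H^1(\Omega)^*$, which is a Sobolev form of the known quadratic decay of its eigenvalues \cite{Basri}. Our finite-width estimate turns this into convergence of the actual network in logarithmic time. We prove that no fixed activation admitted in \cite{HN} can match this on an interface problem.

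Section~\ref{sec:setting} fixes the setting and constructs the infinite-width flow. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds in width. Section~\ref{sec:time} treats the training time, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and infinite-width flow}\label{sec:setting}

\subsection{Operator, network and trajectories}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain with $\overline\Omega\subset\{|x|<R\}$. Put $B:=\{|x|<R+1\}$, $V:=H^1(\Omega)$ and $Ju:=(u,\nabla u)$. We consider residuals of the form
\begin{equation*}
 \langle\A(u)-f,v\rangle
 =\int_\Omega\bigl(F_0(x,Ju)\,v+F_1(x,Ju)\cdot\nabla v\bigr)\,dx+\int_{\partial\Omega}F_2(x,u)\,v\,ds .
\end{equation*}

\begin{assumption}\label{ass:op}
The functions $F_0$ and $F_2$ are measurable and Lipschitz in the second argument, uniformly in $x$, and $F_0(\cdot,0)$ and $F_2(\cdot,0)$ are bounded. The flux is $F_1(x,P)=M(x)\widehat F(x,P)$, where $M\in (BV\cap L^\infty)(\Omega;\R^{d\times n})$ and $\widehat F:\R^d\times\R^{1+d}\to\R^n$ is Lipschitz.
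\end{assumption}

Then $\A:V\to V^*$ is Lipschitz. The assumption allows bounded convection, diffusion coefficients that jump across Lipschitz interfaces, and the boundary and obstacle penalties of \cite{HN} with bounded data. Monotonicity is not needed before Section~\ref{sec:time}.

For a neuron $\vt=(a,w,b)$, write $z_\vt(x):=w\cdot x+b$ and $\phi_\vt:=a\,\sigma(z_\vt)$. With $\theta=(\vt_1,\dots,\vt_m)$, $m\ge2$, and initial value $\theta_0=(\vt_1^0,\dots,\vt_m^0)$, the network is
\begin{equation}\label{eq:net}
 u_\theta:=h\sum_{i=1}^m\bigl(\phi_{\vt_i}-\phi_{\vt_i^0}\bigr),\qquad h:=m^{-1/2}.
\end{equation}
Subtracting the initial output is a standard normalization \cite{Chizat}. It changes neither the Jacobian nor the Hessian, so the analysis of \cite{HN} applies to \eqref{eq:net} when $\sigma\in C_b^3$.

\begin{assumption}\label{ass:net}
The activation $\sigma$ is locally Lipschitz and $\sigma'\in BV_{\rm loc}(\R)$. The $\vt_i^0$ are independent with a common law $\mu$, under which $a$, $w$ and $b$ are independent. The weight $a$ is centered, $|a|\le1$ and $\E a^2>0$. The weight $w$ is uniform on the unit sphere. The bias has a Lipschitz density $p$, which is supported in some interval $[-b_*,b_*]$ and positive on $[-R,R]$.
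\end{assumption}

Until the last theorem of the paper, all neurons lie in
\[
 \Theta:=\{|a|<2,\ \tfrac12<|w|<2,\ |b|<b_*+2\}.
\]
Let $I$ be a compact interval whose interior contains $z_\vt(x)$ for all $\vt\in\Theta$ and $x\in B$. Only $\sigma|_I$ matters on $\Theta$, so we may take $\sigma''$ to be supported in $I$. We choose $\sigma'$ right-continuous and define
\begin{equation*}
 \nu:=|\sigma''|+\one_I\,dz,\qquad \nu(z,\eta):=\nu([z-\eta,z+\eta]),\qquad
 \omega(\eta):=\|\nu(\cdot,\eta)\|_{L^2(\R)} .
\end{equation*}
The constants $c,C>0$ do not depend on the width or the time. In Sections~\ref{sec:setting} and~\ref{sec:upper}, they depend on $\sigma$ only through an upper bound for $\sup_I(|\sigma|+|\sigma'|)+\nu(I)$.

For $0<\eta\le1$ and $\lambda>0$,
\begin{equation}\label{eq:omega}
 c\eta\le\omega(\eta)\le C\sqrt\eta,\qquad \omega(\lambda\eta)\le C\max\{\lambda,\sqrt\lambda\}\,\omega(\eta).
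\end{equation}
The first two bounds follow from $\one_I\,dz\le\nu$ and $\int\nu(z,\eta)\,dz=2\eta\,\nu(I)$. For the third, if $\lambda\ge1$, cover the long interval by $\lceil\lambda\rceil$ short ones. If $\lambda<1$, pack at least $c/\lambda$ disjoint short intervals into the long one and use $(\sum x_k)^2\ge\sum x_k^2$ for $x_k\ge0$.

If $\sigma\in H^2_{\rm loc}$, then $\omega(\eta)=O(\eta)$ by Young's inequality. For $\sigma=z_+^q$, direct integration gives, as $\eta\to0$,
\begin{equation}\label{eq:powers}
 \omega(\eta)\asymp\eta^{q-1/2}\ \ (1\le q<\tfrac32),\qquad
 \omega(\eta)\asymp\eta\sqrt{\log(1/\eta)}\ \ (q=\tfrac32),\qquad
 \omega(\eta)\asymp\eta\ \ (q>\tfrac32).
\end{equation}

We use two elementary estimates repeatedly. Let $\mathcal D\phi_\vt(x)$ collect $\phi_\vt(x)$ and its first derivatives in $x$ and $\vt$. With $C_0:=R+3$, for $\vt,\vt'\in\Theta$ and $x,x'\in B$,
\begin{equation}\label{eq:one}
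 |\mathcal D\phi_{\vt'}(x')-\mathcal D\phi_\vt(x)|\le C\,\nu(z_\vt(x),C_0\eta)
 \qquad\text{if } |\vt-\vt'|+|x-x'|\le\eta .
\end{equation}
Indeed, $|z_{\vt'}(x')-z_\vt(x)|\le C_0\eta$. The part $|\sigma''|$ of $\nu$ controls the change of $\sigma'$, and the Lebesgue part controls all other terms. Next, by Fubini's theorem,
\begin{equation}\label{eq:slab}
 \|\nu(z_\vt(x),\eta)\|_{L^1}\le C\eta,\qquad \|\nu(z_\vt(x),\eta)\|_{L^2}\le C\omega(\eta).
\end{equation}
Here the norms may be taken over $x\in B$ for fixed $\vt\in\Theta$, or over $\vt\sim\mu$ for fixed $x$.

For $r\in V^*$, set $\Phi_r(\vt):=\langle r,\phi_\vt\rangle$. If $r=\A(u_\theta)-f$, then $\Phi_r$ is locally Lipschitz on $\Theta$ by \eqref{eq:one} and \eqref{eq:slab}, uniformly in $\theta\in\Theta^m$ for fixed $m$. Let $\partial$ denote the Clarke gradient \cite{Clarke}, and put
\[
 \mathcal F(\theta):=\bigl\{-h(g_1,\dots,g_m):\ g_i\in\partial\Phi_{\A(u_\theta)-f}(\vt_i)\bigr\}.
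\]

\begin{definition}\label{def:traj}
A \emph{NeRI trajectory} is an absolutely continuous curve in $\Theta^m$ that starts at $\theta_0$ and satisfies, for almost every $t$,
\[
 \dot\theta_t\in\bigcap_{\epsilon>0}\overline{\operatorname{conv}}\bigcup_{|\theta-\theta_t|<\epsilon}\mathcal F(\theta).
\]
\end{definition}

This is the Krasovskii regularization. Its right-hand side is bounded and upper semicontinuous, with nonempty compact convex values. Hence trajectories exist and can be continued while they stay in a compact subset of $\Theta^m$ \cite{AC}. Our results hold for all trajectories, so uniqueness is not needed. If $\sigma''\in L^1_{\rm loc}$, then $\mathcal F$ is single-valued and continuous, and we recover \eqref{eq:neri}. For ReLU, $g_i$ contains the flux through the hyperplane $\{z_{\vt_i}=0\}$, which automatic differentiation with the convention $\sigma''=0$ would omit.

\subsection{The infinite-width flow}

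For $\xi=(\xi_a,\xi_w,\xi_b)\in L^2(\mu;\R^{d+2})$, define $\G\xi(x):=\E[\nabla_\vt\phi_\vt(x)\cdot\xi(\vt)]$. With $\psi_x:=x\cdot\xi_w+\xi_b$, differentiation of the convolution in $b$ gives
\begin{equation}\label{eq:gradG}
 \nabla\G\xi(x)=\E\bigl[(\xi_aw+a\xi_w)\,\sigma'(z_\vt(x))\bigr]
 +\E_{a,w}\Bigl[aw\int(p\,\psi_x)(a,w,s-w\cdot x)\,\sigma''(ds)\Bigr].
\end{equation}
Since $|w|=1$, Minkowski's inequality yields
\begin{equation}\label{eq:Gbound}
 \|\G\xi\|_{H^1(B)}\le C\,\E_{a,w}\|p\,\xi\|_{L^2(db)}\le C\|\xi\|_{L^2(\mu)} .
\end{equation}
Thus the infinite-width NTK $K:=\G\G^*$ is bounded from $V^*$ to $V$. The flow
\begin{equation}\label{eq:limit}
 \dot v_t=-K\bar r_t,\qquad \bar r_t:=\A(v_t)-f,\qquad v_0=0,
\end{equation}
is therefore globally well posed, and $v_t=-K\rho_t$ with $\rho_t:=\int_0^t\bar r_s\,ds$.

If $\sigma\in H^2_{\rm loc}$, the empirical tangent operator at $\theta_0$ is an average of $m$ independent operators with mean $K$ and bounded Hilbert--Schmidt norm. By Gronwall's inequality, the frozen flow of \cite{HN} is then within $O_{\PP}(m^{-1/2})$ of $v_t$ on fixed time intervals. For $\sigma=z_+^q$ with $q\le3/2$, the empirical operator does not map into $V$, and \eqref{eq:limit} takes the place of the frozen flow.

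We need some regularity of $\bar r_t$. For $r\in V^*$, put
\[
 \|r\|_\M:=\sup\{\langle r,v\rangle:\ v\in C^1(\R^d),\ |v|\le1\text{ on }\overline\Omega\}.
\]
If this is finite, then $r$ acts on Lipschitz functions as a measure on $\overline\Omega$. In that case we define
\begin{gather*}
 \Gamma_r(\vt):=\int\nabla_\vt\phi_\vt(y)\,r(dy),\qquad
 o_{r,\eta}(w,b):=\int\nu(w\cdot y+b,C_0\eta)\,|r|(dy),\\
 O_{r,\eta}(x):=\eta\|r\|_\M+\E_w\int o_{r,\eta}(w,s-w\cdot x)\,\nu(ds).
\end{gather*}
By Fubini's theorem, $\G^*r=\Gamma_r$, and $\Gamma_r$ is the weak gradient of $\Phi_r$. For $\eta\le1$, Minkowski's inequality gives
\begin{equation}\label{eq:osc}
\begin{aligned}
 \|o_{r,\eta}(w,\cdot)\|_{L^1(\R)}+\|O_{r,\eta}\|_{L^1(B)}&\le C\eta\,\|r\|_\M,\\
 \|o_{r,\eta}(w,\cdot)\|_{L^2(\R)}+\|O_{r,\eta}\|_{L^2(B)}&\le C\omega(\eta)\|r\|_\M .
\end{aligned}
\end{equation}
We regard $JKr$ as defined at every point of $B$ through \eqref{eq:gradG}.

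\begin{lemma}\label{lem:reg}
Suppose Assumptions~\ref{ass:op} and~\ref{ass:net} hold. Let $\|r\|_\M<\infty$ and $\eta\le1$. For $\vt,\vt'\in\Theta$ and $x,x'\in B$ with $|\vt-\vt'|\le\eta$ and $|x-x'|\le\eta$,
\begin{align}
 |\Gamma_r(\vt)|&\le C\|r\|_\M, & |\Gamma_r(\vt')-\Gamma_r(\vt)|&\le C\,o_{r,\eta}(w,b),\label{eq:Gamma}\\
 |JKr(x)|&\le C\|r\|_\M, & |JKr(x')-JKr(x)|&\le C\,O_{r,\eta}(x).\label{eq:Kr}
\end{align}
Moreover, $\|\bar r_t\|_\M+\|\rho_t\|_\M\le Ce^{Ct}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Estimate \eqref{eq:Gamma} follows from \eqref{eq:one}. The first part of \eqref{eq:Kr} follows from \eqref{eq:gradG} with $\xi=\Gamma_r$. When $x$ is replaced by $x'$, both $Kr$ and the first term of \eqref{eq:gradG} change by at most $C\eta\|r\|_\M$, by \eqref{eq:slab}. Since $p$ is Lipschitz, the integrand of the second term changes by at most $C\eta\|r\|_\M+Co_{r,\eta}(w,s-w\cdot x)$. This proves \eqref{eq:Kr}.

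By \eqref{eq:Kr} and the $L^1$ bound in \eqref{eq:osc}, the norm of $JKr$ in $(BV\cap L^\infty)(\Omega)$ is at most $C\|r\|_\M$. This space is stable under Lipschitz maps, under products, and under extension by zero from a Lipschitz domain \cite{AFP}. Hence $\operatorname{div}(\one_\Omega F_1(\cdot,-JKr))$ is a finite measure, and
\[
 \|\A(-Kr)-f\|_\M\le C(1+\|r\|_\M).
\]
The curve $\rho_t$ solves $\dot\rho=\A(-K\rho)-f$ in $V^*$ with $\rho_0=0$. The functional $\|\cdot\|_\M$ is convex and lower semicontinuous on $V^*$. By induction, the Picard iterates satisfy $\|\rho^{(k)}_t\|_\M\le e^{Ct}-1$, and so does their limit. The bound for $\bar r_t$ follows from the last display.
\end{proof}

\section{Lazy training and the upper bound}\label{sec:upper}

\subsection{A deterministic stability estimate}

We first isolate the property that replaces the Hessian bound. Put $\eta_0:=(\log m)/m$. We call $\tilde\theta\in\Theta^m$ \emph{spread} if, with $\tilde z_i:=z_{\tilde\vt_i}$,
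\[
 \#\{i:|\tilde z_i(x)-s|\le\eta\}\le C_{\rm sp}\,m\eta\qquad\text{for all }x\in B,\ s\in\R,\ \eta\ge\eta_0 .
\]
The constant $C_{\rm sp}$ is fixed in Lemma~\ref{lem:decoupled}. Integration against $\nu(ds)$ gives
\begin{equation}\label{eq:spread}
 \sum_{i=1}^m\nu(\tilde z_i(x),\eta)\le Cm\eta\qquad(x\in B,\ \eta\ge\eta_0).
\end{equation}
The force on a neuron involves averages over thin slabs. For $G\ge0$, define
\[
 S_{\vt,\eta}(G):=\frac1\eta\int_BG(x)\,\nu(z_\vt(x),\eta)\,dx,\qquad
 S^*_\vt(G):=\limsup_{\vt'\to\vt,\ \eta'\to0}S_{\vt',\eta'}(\one_\Omega G).
\]
By \eqref{eq:slab}, $S_{\vt,\eta}(1)\le C$. The next lemma transfers such averages to a nearby neuron.

\begin{lemma}\label{lem:transfer}
There is a constant $C_1\ge16$ with the following property. Let $\vt,\tilde\vt\in\Theta$, $\eta>0$ and $\delta:=C_1(|\vt-\tilde\vt|+\eta)\le1$. If $0\le G(y)\le\widetilde G(x)$ whenever $y\in\Omega$ and $|x-y|\le\delta$, then $S^*_\vt(G)\le4S_{\tilde\vt,\eta}(\widetilde G)$.
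\end{lemma}

\begin{proof}
Let $\vt'\in\Theta$ with $|\vt'-\vt|\le\eta$, let $|s'-s|\le\eta$, and let $y\in\Omega$ satisfy $z_{\vt'}(y)=s'$. Then $|z_{\tilde\vt}(y)-s|\le C_0|\vt'-\tilde\vt|+\eta$. On the line through $y$ in the direction $w'/|w'|$, the function $z_{\tilde\vt}$ has slope in $[\frac14,2]$. This line therefore meets $\{|z_{\tilde\vt}-s|\le\eta\}$ in a segment of length at least $\eta$. If $C_1$ is large, the segment lies within distance $\delta$ of $y$. Averaging over the segment and integrating in $y$, we obtain
\[
 \int_{\Omega\cap\{z_{\vt'}=s'\}}G\,d\mathcal H^{d-1}\le\frac1\eta\int_{B\cap\{|z_{\tilde\vt}-s|\le\eta\}}\widetilde G\,dx .
\]
For $\eta'\le\eta$, integrate over $s'\in[s-\eta',s+\eta']$, divide by $\eta'|w'|$, and integrate against $\nu(ds)$.
\end{proof}

\begin{lemma}\label{lem:stability}
Let $\theta_0$ and $\tilde\theta$ be spread. Let $v=-K\rho$ with $\|\rho\|_\M\le\Lambda$, and let $\Lambda h\le\ell\le1$. Suppose that $\theta\in\Theta^m$ satisfies
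\[
 \Delta:=\bigl(|\theta-\tilde\theta|^2+m\eta_0^2\bigr)^{1/2}\le c_1:=\frac1{4C_1}.
\]
Then $\|u_\theta-u_{\tilde\theta}\|_V\le C\Delta$. Moreover, for all $g_i\in\partial\Phi_{\A(u_\theta)-\A(v)}(\vt_i)$,
\begin{equation}\label{eq:onesided}
 h\sum_{i=1}^m|\vt_i-\tilde\vt_i|\,|g_i|\le C\Delta\bigl(\Delta+\|u_{\tilde\theta}-v\|_{H^1(B)}+\Lambda\omega(\ell)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_i:=|\vt_i-\tilde\vt_i|+\eta_0$ and $\eta_{ij}:=\max\{\eta_i,\eta_j\}$, so that $\sum_i\eta_i^2\le2\Delta^2$. Assign each pair $(i,j)$ to an index at which the maximum is attained. For any fixed $C'\ge1$, \eqref{eq:spread} and \eqref{eq:slab} then give
\begin{equation}\label{eq:pairs}
 \frac1m\sum_{i,j}\int_B\nu(\tilde z_i,C'\eta_{ij})\,\nu(\tilde z_j,C'\eta_{ij})\,dx
 \le\frac2m\sum_i\int_B\nu(\tilde z_i,C'\eta_i)\sum_j\nu(\tilde z_j,C'\eta_i)\,dx\le C\Delta^2 .
\end{equation}
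By \eqref{eq:one},
\[
 D:=|J(u_\theta-u_{\tilde\theta})|\le Ch\sum_j\nu(\tilde z_j,C_0\eta_j).
\]
Squaring, integrating and using \eqref{eq:pairs} proves the first claim.

Let $E:=|J(u_{\tilde\theta}-v)|$. We estimate the difference quotients of $\Phi_{\A(u_\theta)-\A(v)}$ near $\vt_i$ by means of Assumption~\ref{ass:op}, the trace theorem and \eqref{eq:one}. This gives
\begin{equation}\label{eq:force}
 |g_i|\le C\|u_\theta-v\|_V+CS^*_{\vt_i}(D)+CS^*_{\vt_i}(E).
\end{equation}
We multiply by $h\eta_i$ and sum over $i$. Since $h\sum_i\eta_i\le\sqrt2\Delta$, the first term contributes at most $C\Delta(\Delta+\|E\|_{L^2(B)})$.

For the second term, apply Lemma~\ref{lem:transfer} to each summand $G=\nu(\tilde z_j,C_0\eta_j)$, with $\eta=\eta_{ij}$ and $\widetilde G=\nu(\tilde z_j,C'\eta_{ij})$, where $C':=C_0+4C_1$. By \eqref{eq:pairs},
\[
 h\sum_i\eta_iS^*_{\vt_i}(D)\le\frac Cm\sum_{i,j}\frac{\eta_i}{\eta_{ij}}\int_B\nu(\tilde z_i,\eta_{ij})\,\nu(\tilde z_j,C'\eta_{ij})\,dx\le C\Delta^2 .
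\]

For the third term, \eqref{eq:one} and \eqref{eq:spread}, applied to both $\tilde\theta$ and $\theta_0$, give
\[
 |Ju_{\tilde\theta}(y)-Ju_{\tilde\theta}(x)|\le C(|x-y|+\eta_0)/h\qquad(x,y\in B).
\]
By \eqref{eq:Kr}, $|Jv(y)-Jv(x)|$ is at most $CO_{\rho,\ell}(x)$ if $|x-y|\le\ell$. Otherwise it is at most $C\Lambda\le C|x-y|/h$. Hence, with $Z:=E+CO_{\rho,\ell}$,
\[
 E(y)\le Z(x)+C(|x-y|+\eta_0)/h .
\]
Lemma~\ref{lem:transfer} with $\eta=\eta_0$ now yields $S^*_{\vt_i}(E)\le4S_{\tilde\vt_i,\eta_0}(Z)+C\eta_i/h$. By the Cauchy--Schwarz inequality and \eqref{eq:spread},
\[
 \frac1m\sum_iS_{\tilde\vt_i,\eta_0}(Z)^2\le\frac Cm\sum_iS_{\tilde\vt_i,\eta_0}(Z^2)\le C\|Z\|_{L^2(B)}^2 .
\]
Thus $h\sum_i\eta_iS^*_{\vt_i}(E)\le C\Delta(\Delta+\|Z\|_{L^2(B)})$. Together with \eqref{eq:osc}, this proves \eqref{eq:onesided}.
\end{proof}

\subsection{A network of independent neurons}

Fix $T>0$. By Lemma~\ref{lem:reg}, we can choose $\Lambda=Ce^{CT}\ge1+T$ so that $\|\bar r_t\|_\M\le\Lambda$ and $\|\rho_t\|_\M\le\Lambda$ on $[0,T]$. We let each neuron follow the force of the infinite-width flow. That force may be discontinuous, so we first average it over the bias, which keeps the hyperplanes spread. With $\ell:=C_2\Lambda h$, define
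\[
 \Gamma^\ell_r(a,w,b):=\frac1\ell\int_0^\ell\Gamma_r(a,w,b+s)\,ds,\qquad
 \tilde\vt_i(t):=\vt_i^0-h\,\Gamma^\ell_{\rho_t}(\vt_i^0).
\]
By \eqref{eq:Gamma}, $|\Gamma^\ell_{\rho_t}|\le C\Lambda$ and $|\partial_b\Gamma^\ell_{\rho_t}|\le C\Lambda/\ell$. We fix $C_2\ge1$ so large that, for $x\in B$,
\begin{equation}\label{eq:monotone}
 |\tilde\vt_i-\vt_i^0|\le\ell,\qquad|\tilde z_i(x)-z_{\vt_i^0}(x)|\le\ell,\qquad\frac{\partial\tilde z_i(x)}{\partial b_i^0}\ge\frac12 .
\end{equation}
We assume that $m$ is so large that $\ell\le1/8$. Each component of $\Gamma_r^\ell(\vt)$ is the pairing of $r$ with a fixed Lipschitz function. Hence
\[
 \frac d{dt}\tilde\vt_i=-h\,\Gamma^\ell_{\bar r_t}(\vt_i^0).
\]
The functions $X_i(t):=\phi_{\tilde\vt_i(t)}-\phi_{\vt_i^0}$ are independent and identically distributed. We write
\[
 N_t:=u_{\tilde\theta_t}-\E u_{\tilde\theta_t}=h\sum_{i=1}^m\bigl(X_i(t)-\E X_i(t)\bigr).
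\]

\begin{lemma}\label{lem:decoupled}
For a suitable $C_{\rm sp}$, with probability at least $1-1/m$, the configuration $\tilde\theta_t$ is spread for all $t\in[0,T]$. Moreover,
\[
 \sup_{t\le T}\|\E u_{\tilde\theta_t}-v_t\|_{H^1(B)}\le C\Lambda^2\omega(h),\qquad
 \E\sup_{t\le T}\|N_t\|_{H^1(B)}\le C\Lambda^3\omega(h).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:monotone}, $\tilde z_i(x)$ has a density bounded by $2\|p\|_\infty$. For fixed $(x,t,s)$, the number of indices with $|\tilde z_i(x)-s|\le2\eta_0$ is therefore binomial with mean at most $C\log m$. By Chernoff's bound, it exceeds $C'\log m$ with probability at most $2^{-C'\log m}$ if $C'\ge6C$. The function $\tilde z_i$ is bounded and $C$-Lipschitz in $(x,t)$, and $T\le\sqrt m$. A union bound over a grid of mesh $c\eta_0$, which has at most $Cm^{d+3}$ points, proves the spread condition for $\eta=\eta_0$. Larger $\eta$ follow by covering.

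We turn to the mean. Put $\xi:=-\Gamma_{\rho_t}$ and $\xi^\ell:=-\Gamma^\ell_{\rho_t}$, and define $\psi_x$ and $\psi_x^\ell$ from them as in \eqref{eq:gradG}. For one neuron, write $z=z_\vt(x)$, $\tilde\vt=\vt+h\xi^\ell$ and $\tilde z=z+h\psi_x^\ell$. We compare $\E u_{\tilde\theta_t}=h^{-1}\E[\phi_{\tilde\vt}-\phi_\vt]$ with $v_t=\G\xi$, using
\begin{equation}\label{eq:split}
 \nabla\phi_{\tilde\vt}-\nabla\phi_\vt=(\tilde a\tilde w-aw)\,\sigma'(\tilde z)+aw\bigl(\sigma'(\tilde z)-\sigma'(z)\bigr).
\end{equation}
The two quantities
\[
 h^{-1}(\phi_{\tilde\vt}-\phi_\vt)-\nabla_\vt\phi_\vt\cdot\xi,\qquad
 h^{-1}(\tilde a\tilde w-aw)\sigma'(\tilde z)-(\xi_aw+a\xi_w)\sigma'(z)
\]
are bounded by $C\Lambda\,\nu(z,C_0\ell)+Co_{\rho_t,\ell}(w,b)$. Their expectations are therefore $O(\Lambda\ell)$.

For the last term in \eqref{eq:split}, write $\sigma'(\tilde z)-\sigma'(z)=\int(\one_{\tilde z\ge s}-\one_{z\ge s})\,\sigma''(ds)$ and fix $(a,w,x,s)$. We have $z\ge s$ exactly when $b\ge b_s:=s-w\cdot x$. By \eqref{eq:monotone}, $\tilde z\ge s$ exactly when $b\ge\tilde b_s$, where $\tilde b_s+h\psi_x^\ell(\tilde b_s)=b_s$ and $|\tilde b_s-b_s|\le\ell$. Hence
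\begin{align*}
 \frac1h\int(\one_{\tilde z\ge s}-\one_{z\ge s})\,p(b)\,db
 &=\frac1h\int_{\tilde b_s}^{b_s}p(b)\,db=\psi_x^\ell(\tilde b_s)\bigl(p(b_s)+O(\ell)\bigr)\\
 &=(p\,\psi_x)(b_s)+O\bigl(\Lambda\ell+o_{\rho_t,2\ell}(w,b_s)\bigr).
\end{align*}
Comparison with \eqref{eq:gradG} gives $|J(\E u_{\tilde\theta_t}-v_t)|\le C\Lambda\ell+CO_{\rho_t,2\ell}$ on $B$. The first estimate now follows from \eqref{eq:osc} and \eqref{eq:omega}.

Finally, \eqref{eq:one}, \eqref{eq:slab} and \eqref{eq:omega} give the deterministic bound
\[
 \|X_i(t)-X_i(t')\|_{H^1(B)}\le C\omega(C\Lambda h|t-t'|)\le C\Lambda^2|t-t'|^{1/2}\omega(h).
\]
Independent centered vectors in a Hilbert space with norms at most $\beta$ satisfy $\E\|\sum_{i\le m}W_i\|^4\le3m^2\beta^4$. Thus $\E\|N_t-N_{t'}\|^4\le C\Lambda^8|t-t'|^2\omega(h)^4$. Since $N_0=0$, summing the largest increments over the dyadic partitions of $[0,T]$ yields
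\[
 \E\sup_{t\le T}\|N_t\|_{H^1(B)}\le C\Lambda^2\omega(h)\sum_{k\ge0}\bigl(2^k\,T^24^{-k}\bigr)^{1/4}\le C\Lambda^3\omega(h).\qedhere
\]
\end{proof}

\subsection{The finite-width estimate}

We now compare NeRI with the independent neurons. Define
\[
 Q_t^2:=\frac1m\sum_{i=1}^m o_{\bar r_t,3\ell}(w_i^0,b_i^0)^2,\qquad
 Y_t:=\|N_t\|_{H^1(B)}+Q_t+\Lambda^2\omega(h).
\]
By \eqref{eq:osc} and \eqref{eq:omega}, $\E Q_t^2\le C\Lambda^4\omega(h)^2$.

\begin{lemma}\label{lem:compare}
There is a constant $C_3$ with the following property. Suppose that $\tilde\theta_t$ is spread for all $t\le T$, and that
\[
 \beta_t:=C_3e^{C_3t}\Bigl(\frac{\log m}{\sqrt m}+\int_0^tY_s\,ds\Bigr)
\]
satisfies $\beta_T<c_1$. Then every NeRI trajectory extends to $[0,T]$ and satisfies $\|u_{\theta_t}-u_{\tilde\theta_t}\|_V\le C\beta_t$ there.
\end{lemma}

\begin{proof}
Fix $t$, and define $\Delta$ as in Lemma~\ref{lem:stability} with $\tilde\theta=\tilde\theta_t$. Let $\theta$ satisfy $\Delta<c_1$, and let $U\in\mathcal F(\theta)$. By the sum rule for Clarke gradients, $U_i=-h(\bar g_i+g_i)$ with
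\[
 \bar g_i\in\partial\Phi_{\bar r_t}(\vt_i),\qquad g_i\in\partial\Phi_{\A(u_\theta)-\A(v_t)}(\vt_i).
\]
The vector $\bar g_i$ is a convex combination of limits of $\Gamma_{\bar r_t}$ at $\vt_i$. If $|\vt_i-\tilde\vt_i|\le\ell$, we use the second bound in \eqref{eq:Gamma}. Otherwise we use the first bound and $\Lambda\le\ell/h$. In both cases,
\[
 |\bar g_i-\Gamma^\ell_{\bar r_t}(\vt_i^0)|\le Co_{\bar r_t,3\ell}(w_i^0,b_i^0)+C|\vt_i-\tilde\vt_i|/h .
\]
Combining this with \eqref{eq:onesided} and the bound on the mean in Lemma~\ref{lem:decoupled}, we obtain
\[
 (\theta-\tilde\theta_t)\cdot\Bigl(U-\frac{d}{dt}\tilde\theta_t\Bigr)\le C\Delta(\Delta+Y_t).
\]
This inequality is affine in $U$ and continuous in $\theta$, so it extends to the regularized field of Definition~\ref{def:traj}. Along any trajectory, we therefore have $\dot\Delta_t\le C(\Delta_t+Y_t)$ as long as $\Delta_t<c_1$. Since $\Delta_0=(\log m)/\sqrt m$, Gronwall's inequality gives $\Delta_t\le\beta_t$. Thus $\Delta_t$ never reaches $c_1$, and the trajectory stays in a compact subset of $\Theta^m$. The first claim of Lemma~\ref{lem:stability} completes the proof.
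\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:op} and~\ref{ass:net} hold, and put
\[
 \varepsilon_m:=\omega(m^{-1/2})+\frac{\log m}{\sqrt m}.
\]
There is a constant $C$ such that the following holds for all $T>0$, $\delta\in(0,1)$ and $m$ with $Ce^{CT}\varepsilon_m\le\delta$. With probability at least $1-\delta$, every NeRI trajectory extends to $[0,T]$ and satisfies
\[
 \sup_{t\le T}\|u_{\theta_t}-v_t\|_{H^1(\Omega)}\le Ce^{CT}\varepsilon_m/\delta .
\]
The constant depends on $\sigma$ only through a bound for $\sup_I(|\sigma|+|\sigma'|)+|\sigma''|(I)$.
\end{theorem}

\begin{proof}
For large $C$, the condition on $m$ implies $\ell\le1/8$ and $1/m\le\delta/2$. By Lemma~\ref{lem:decoupled} and Markov's inequality, with probability at least $1-\delta$, all $\tilde\theta_t$ are spread and
\[
 \int_0^TY_t\,dt+\sup_{t\le T}\|u_{\tilde\theta_t}-v_t\|_V\le C'\Lambda^4\omega(h)/\delta .
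\]
On this event $\beta_T<c_1$ if $C$ is large enough. Lemma~\ref{lem:compare} and the triangle inequality give the result.
\end{proof}

By \eqref{eq:omega}, $\varepsilon_m\le Cm^{-1/4}$ in all cases. For softplus, $\sigma(z)=\lambda^{-1}\log(1+e^{\lambda z})$, the constants are uniform in $\lambda\ge1$, so $\lambda$ may depend on $m$ arbitrarily. If $\sigma\in H^2_{\rm loc}$ or $\sigma=z_+^{3/2}$, then $\varepsilon_m=O((\log m)/\sqrt m)$.

\section{A matching lower bound}\label{sec:lower}

In this section $\sigma=z_+^q$ with $1\le q<3/2$, and $\alpha:=q-\frac12\in[\frac12,1)$. We first show that a nonzero residual always moves some of the hyperplanes that cross $\Omega$. For $\|r\|_\M<\infty$, let
\[
 \Psi_r(a,w,x):=a\int(1+x\cdot y)\,\sigma'(w\cdot(y-x))\,r(dy),\qquad
 \kappa(r):=\E_{a,w}\int_\Omega a^2|\Psi_r(a,w,x)|^{2\alpha}\,p(-w\cdot x)\,dx .
\]
Thus $\Psi_r$ is the function $\psi_x$ associated with $\xi=\Gamma_r$, evaluated at the neuron whose hyperplane passes through $x$.

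\begin{lemma}\label{lem:nondeg}
If $0<\|r\|_\M<\infty$, then $\kappa(r)>0$.
\end{lemma}

\begin{proof}
For $\zeta=(w,b)\in\R^{d+1}$, put $\varphi(\zeta):=\int(w\cdot y+b)_+^q\,r(dy)$. This function is locally Lipschitz and positively homogeneous of degree $q$. Let $\mathcal U$ be the open cone of all $\zeta$ with $w\ne0$ whose hyperplane meets $\Omega$.

Suppose $\kappa(r)=0$. Then, for almost every $\zeta\in\mathcal U$, we have $(x,1)\cdot\nabla\varphi(\zeta)=0$ for almost every point $x\in\Omega$ of the hyperplane of $\zeta$. These vectors $(x,1)$ span $\zeta^\perp$, so $\nabla\varphi(\zeta)$ is parallel to $\zeta$. Hence the function $\varphi(\zeta)/|\zeta|^q$, which is homogeneous of degree zero, is locally constant on $\mathcal U$.

Fix a unit vector $w$ and write $w\cdot\Omega=(s_-,s_+)$. Then $(w,b)\in\mathcal U$ for $-s_+<b<-s_-$, and $\varphi(w,b)=0$ for $b\le-s_+$. By continuity, $\varphi(w,b)=0$ for all $b<-s_-$. Let $r_w$ be the image of $r$ under $y\mapsto w\cdot y$. Up to a constant factor, $\varphi(w,\cdot)$ is the Riemann--Liouville integral of order $q+1$ of the reflection of $r_w$. It follows that $r_w$ vanishes on $(s_-,\infty)$. The same argument for $-w$ shows that $r_w$ vanishes on $(-\infty,s_+)$. Thus $r_w=0$ for every $w$. The Fourier transform of $r$ then vanishes, which is a contradiction.
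\end{proof}

\begin{theorem}\label{thm:lower}
Suppose Assumptions~\ref{ass:op} and~\ref{ass:net} hold with $\sigma=z_+^q$, $1\le q<3/2$, and let $\A(0)\ne f$. There are $c,t_0>0$ such that the following holds for every fixed $t\in(0,t_0]$ and every deterministic sequence $\hat v_m\in H^1(\Omega)$. With probability tending to one as $m\to\infty$, every NeRI trajectory extends to $[0,t]$ and satisfies
\[
 \|u_{\theta_t}-\hat v_m\|_{H^1(\Omega)}\ge c\,t^{\,q-1/2}\,m^{-(2q-1)/4}.
\]
\end{theorem}

\begin{proof}
Take $T=1$ in Section~\ref{sec:upper}. Then $\Lambda$ is a constant, $\ell=O(h)$, and $\omega(h)\asymp h^\alpha$ by \eqref{eq:powers}. We show that the independent neurons fluctuate by at least $c\,t^\alpha h^\alpha$, while the feedback changes the network by at most $C\,t\,h^\alpha$.

\emph{Step 1: concentration.} Let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to either $H^1(\Omega)$ or $H^1(B)$. Write $X=X_1(s)$ with $s\le1$. By \eqref{eq:one}, $|JX|\le C\nu(z_{\vt_1^0},C_0\ell)$, so $\|X\|\le Ch^\alpha$. For a deterministic $e$, the Cauchy--Schwarz inequality and both versions of the $L^1$ bound in \eqref{eq:slab} give
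\begin{equation}\label{eq:weak}
 \E(X,e)^2\le Ch\,\E\int|Je|^2\,\nu(z_{\vt_1^0},C_0\ell)\,dx\le Ch^2\|e\|^2 .
\end{equation}
In particular, $\|\E X\|\le Ch$ and $\E(N_s,e)^2\le Ch^2\|e\|^2$. With $W_i:=X_i(s)-\E X_i(s)$, we have $\|N_s\|^2=m^{-1}\sum_{i,j}(W_i,W_j)$. Therefore
\begin{gather*}
 \E\|N_s\|^2=\E\|X\|^2+O(h^2)\le Ch^{2\alpha},\\
 \operatorname{Var}\|N_s\|^2\le m^{-1}\E\|W_1\|^4+2\,\E(W_1,W_2)^2\le Ch^{2+2\alpha},
\end{gather*}
where the last step uses \eqref{eq:weak} conditionally on $W_2$. Since $o_{\bar r_s,3\ell}\le C$, we also have $\E Q_s^2\le Ch^{2\alpha}$ and $\operatorname{Var}Q_s^2\le Ch^{2+2\alpha}$. Because $\alpha<1$, both variances are $o(h^{4\alpha})$, uniformly in $s$.

\emph{Step 2: the feedback.} By Step~1, $\E(Y_s-Ch^\alpha)_+=o(h^\alpha)$ uniformly in $s\le1$. Hence $\int_0^tY_s\,ds\le Cth^\alpha+o_{\PP}(h^\alpha)$ for $t\le1$. By Lemmas~\ref{lem:decoupled} and~\ref{lem:compare}, with probability tending to one, all trajectories extend to $[0,1]$ and satisfy
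\begin{equation}\label{eq:feedback}
 \|u_{\theta_t}-u_{\tilde\theta_t}\|_V\le Cth^\alpha+o_{\PP}(h^\alpha).
\end{equation}

\emph{Step 3: the fluctuation.} Write $\E u_{\tilde\theta_t}-\hat v_m$ as a multiple of a deterministic unit vector $e\in V$. Projecting onto $e^\perp$ and using Step~1, we find
\begin{equation}\label{eq:fluct}
 \|u_{\tilde\theta_t}-\hat v_m\|_V^2\ge\|N_t\|_V^2-(N_t,e)_V^2=\E\|X_1(t)\|_V^2+o_{\PP}(h^{2\alpha}).
\end{equation}
By \eqref{eq:split},
\[
 \E\|X_1(t)\|_V^2\ge\frac12\,\E\int_\Omega a^2|\sigma'(\tilde z)-\sigma'(z)|^2\,dx-Ch^2 .
\]
Fix $(a,w,x)$, put $b_0:=-w\cdot x$, and substitute $b=b_0+hs$. Since $\sigma'$ is homogeneous of degree $q-1$,
\[
 \int|\sigma'(\tilde z)-\sigma'(z)|^2p(b)\,db
 =h^{2\alpha}\int\bigl|\sigma'\bigl(s+\psi_x^\ell(b_0+hs)\bigr)-\sigma'(s)\bigr|^2p(b_0+hs)\,ds .
\]
The function $\Gamma_{\rho_t}(a,w,\cdot)$ has at most countably many discontinuities. Hence, for almost every $x$ and every $s$, we have $\psi_x^\ell(b_0+hs)\to-\Psi_{\rho_t}(a,w,x)$ as $m\to\infty$. By scaling, $\int_\R|\sigma'(s+\tau)-\sigma'(s)|^2\,ds=c_q|\tau|^{2\alpha}$ with $c_q>0$. Fatou's lemma gives
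\[
 \liminf_{m\to\infty}h^{-2\alpha}\,\E\|X_1(t)\|_V^2\ge\frac{c_q}2\,\kappa(\rho_t)=\frac{c_q}2\,t^{2\alpha}\kappa(\rho_t/t).
\]
As $t\to0$, we have $\rho_t/t\to\bar r_0=\A(0)-f$ in $V^*$. By \eqref{eq:Gbound}, $\Gamma_{\rho_t/t}\to\Gamma_{\bar r_0}$ in $L^2(\mu)$. Under $(a,w,x)\mapsto(a,w,-w\cdot x)$, the measure used in the definition of $\kappa$ is mapped to a measure bounded by $C\mu$. Since $1\le2\alpha<2$, it follows that $\kappa(\rho_t/t)\to\kappa(\bar r_0)$. This limit is positive by Lemmas~\ref{lem:reg} and~\ref{lem:nondeg}.

For small $t$, \eqref{eq:feedback} and \eqref{eq:fluct} therefore give
\[
 \|u_{\theta_t}-\hat v_m\|_V\ge(c't^\alpha-Ct)\,h^\alpha-o_{\PP}(h^\alpha)
\]
with $c'>0$. Since $\alpha<1$, we can choose $t_0$ so that $Ct\le c't^\alpha/2$ for all $t\le t_0$.
\end{proof}

Taking $\hat v_m=v_t$ and using Theorem~\ref{thm:upper} and \eqref{eq:powers}, we obtain \eqref{eq:main}.

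\section{Activation regularity and training time}\label{sec:time}

We now assume, as in \cite{HN}, that $\A$ is $L$-Lipschitz and strongly monotone with constant $\gamma>0$. Let $u^*$ solve $\A(u^*)=f$. A small modulus $\omega$ gives a small finite-width error. The next result shows that it also makes the kernel flow slow on small scales.

\begin{theorem}\label{thm:scale}
Suppose Assumption~\ref{ass:net} holds. Fix $x_0\in\Omega$ and a nonzero $\chi\in C_c^\infty(\{|x|<1\})$. For small $\eta>0$, let $u^*(x)=\chi((x-x_0)/\eta)$ and $f=\A(u^*)$. Then, with $c>0$ independent of $\eta$,
\[
 \|v_t-u^*\|_V\ge\tfrac12\|u^*\|_V\qquad\text{for all }t\le c\,\eta^{2-d}\,\omega(\eta)^{-2}.
\]
In particular, an estimate $\|v_t-u^*\|_V\le Ce^{-ct}\|u^*\|_V$ for all smooth $u^*$ is possible only if $d=1$ and $\sigma'$ has a jump.
\end{theorem}

\begin{proof}
Write $v_t=\G\xi_t$ with $\xi_t:=-\G^*\rho_t$, and put $e_t:=v_t-u^*$. Then
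\[
 \frac12\frac d{dt}\|\xi_t\|_{L^2(\mu)}^2=-\langle\bar r_t,e_t+u^*\rangle\le-\gamma\|e_t\|_V^2+L\|e_t\|_V\|u^*\|_V\le\frac{L^2}{4\gamma}\|u^*\|_V^2 .
\]
The functional $r:=(u^*,\cdot)_V$ is the measure $(u^*-\Delta u^*)\,dx$. Here $\|u^*\|_{L^1}\le C\eta^d$, while $\Delta u^*$ has integral zero and $\|\Delta u^*\|_{L^1}\le C\eta^{d-2}$. By \eqref{eq:one} and \eqref{eq:slab}, $\|\G^*r\|_{L^2(\mu)}\le C\eta^{d-2}\omega(\eta)$. Since $\|u^*\|_V\ge c\eta^{d/2-1}$,
\[
 |(u^*,v_t)_V|\le\|\G^*r\|_{L^2(\mu)}\|\xi_t\|_{L^2(\mu)}\le C\sqrt t\,\eta^{d/2-1}\omega(\eta)\,\|u^*\|_V^2 .
\]
This proves the estimate. Finally, $\omega(\eta)^2\le C\eta\sup_z\nu(z,\eta)$. Hence $\eta^{2-d}\omega(\eta)^{-2}\to\infty$ as $\eta\to0$, unless $d=1$ and $\nu$ has an atom.
\end{proof}

The exceptional case occurs for ReLU. It also yields a finite-width result for sharply mollified ReLU, for which NeRI is an ordinary differential equation.

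\begin{theorem}\label{thm:relu}
Let $d=1$. Suppose Assumptions~\ref{ass:op} and~\ref{ass:net} hold and $\A$ is strongly monotone. Let $\sigma$ be ReLU, or its convolution with a smooth probability density supported in $[-m^{-1/2},m^{-1/2}]$. There are $c,C>0$ such that the following holds if $Ce^{CT}m^{-1/4}\le\delta<1$. With probability at least $1-\delta$, every NeRI trajectory extends to $[0,T]$ and satisfies
\[
 \|u_{\theta_t}-u^*\|_{H^1(\Omega)}\le Ce^{-ct}+Ce^{CT}m^{-1/4}/\delta\qquad(0\le t\le T).
\]
In particular, error $\varepsilon$ is reached at time $O(\log(1/\varepsilon))$ once $m$ exceeds a polynomial in $1/\varepsilon$ and $1/\delta$.
\end{theorem}

\begin{proof}
Consider ReLU first. Extend a given $v\in V$ to $\hat v\in H^1(-R,R)$ with $\hat v(-R)=0$ and $\|\hat v\|_{H^1}\le C\|v\|_V$. Put
\[
 \xi_a=\xi_w=0,\qquad \xi_b:=\frac{2a}{\E a^2}\,\one_{\{w=1,\ |b|\le R\}}\,\frac{\hat v'(-b)}{p(b)} .
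\]
Then $\G\xi(x)=\int_{-R}^x\hat v'(s)\,ds=v(x)$ on $\Omega$, and $\|\xi\|_{L^2(\mu)}\le C\|v\|_V$. By duality, $\langle r,Kr\rangle=\|\G^*r\|^2\ge c\|r\|_{V^*}^2$. Thus $K:V^*\to V$ is an isomorphism. As in \cite[Theorem~5.4]{HN}, the error $e_t:=v_t-u^*$ satisfies
\[
 \frac12\frac d{dt}\langle K^{-1}e_t,e_t\rangle=-\langle\bar r_t,e_t\rangle\le-\gamma\|e_t\|_V^2\le-c\,\langle K^{-1}e_t,e_t\rangle .
\]
Hence $\|e_t\|_V\le Ce^{-ct}$, and Theorem~\ref{thm:upper} gives the claim.

Now let $K'$ be the kernel of the mollified activation. Then $K'r$ arises from $Kr=\G\Gamma_r$ when $p\,\Gamma_r$ is replaced by $P^*(p\,P\Gamma_r)$, where $P$ averages over shifts of $b$ by at most $h$. By \eqref{eq:Gamma}, \eqref{eq:osc} and the Lipschitz continuity of $p$, these two functions differ by at most $C\sqrt h\,\|r\|_\M$ in $L^2(db)$. The first inequality in \eqref{eq:Gbound} gives $\|K'r-Kr\|_V\le C\sqrt h\,\|r\|_\M$. Moreover, $\|K'\|\le C$. By Lemma~\ref{lem:reg} and Gronwall's inequality, the two infinite-width flows differ by at most $Ce^{Ct}m^{-1/4}$. The constants in Theorem~\ref{thm:upper} are uniform over the mollifications, so the claim follows.
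\end{proof}

No fixed smooth activation can do the same. Let $\Omega=(-1,1)$, and put $\lambda(x)=1$ for $x<0$ and $\lambda(x)=3$ for $x\ge0$. Consider the interface problem
\begin{equation}\label{eq:interface}
 \langle\A(u)-f,v\rangle=\int_{-1}^1\bigl((\lambda u'-1)\,v'+(u-u^*)\,v\bigr)\,dx,\qquad u^*(x)=\frac x{\lambda(x)} .
\end{equation}
It satisfies the hypotheses of Theorem~\ref{thm:relu}. The following bounds combine parameter growth with an approximation lower bound, a strategy used by Wojtowytsch and E \cite{WE} in the mean-field regime. The neurons are no longer confined to $\Theta$.

\begin{theorem}\label{thm:smooth}
Let $\sigma\in C_b^3(\R)$, and let $\theta_t$ solve \eqref{eq:neri} for problem \eqref{eq:interface} and the network \eqref{eq:net}, with initial neurons in the support of $\mu$. There is $c>0$ such that, for all $m$ and all $t\ge0$,
\[
 \|u_{\theta_t}-u^*\|_{H^1(\Omega)}\ge c\,(1+t)^{-3/4}.
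\]
If $\sigma=\tanh$, then also $\|u_{\theta_t}-u^*\|_{H^1(\Omega)}\ge c\,(\log(2+t))^{-1/2}$ for all $t\le c\sqrt m$.
\end{theorem}

\begin{proof}
Here NeRI is the gradient flow of $\frac12\int(\lambda|e'|^2+|e|^2)\,dx$, where $e=u_\theta-u^*$. The flow is therefore global, the residual stays bounded in $V^*$, and $\delta_i:=|\vt_i-\vt_i^0|$ satisfies $\sum_i\delta_i^2\le Ct$. Since $\phi_\vt''=aw^2\sigma''(z_\vt)$,
\[
 \|u_{\theta_t}''\|_{L^\infty(\Omega)}\le Ch\sum_i(\delta_i+\delta_i^3)\le M_t:=C(1+t)^{3/2},
\]
and we may assume $M_t\ge1$. We have $u^*(\eta)-2u^*(0)+u^*(-\eta)=-2\eta/3$, so
\[
 \tfrac23\eta-M_t\eta^2\le|e(\eta)-2e(0)+e(-\eta)|\le\sqrt{2\eta}\,\|e'\|_{L^2}.
\]
The choice $\eta=1/(3M_t)$ proves the first bound.

Let $\sigma=\tanh$. As long as $\delta_i\le\frac12$, we have $|\dot\vt_i|\le Ch$. Hence all $\delta_i\le\frac12$ for $t\le c\sqrt m$. For these times, $u'_{\theta_t}$ is holomorphic on $\{|\operatorname{Re}x|<2,\ |\operatorname{Im}x|<\frac12\}$ and bounded there by $Ch\sum_i\delta_i\le C\sqrt t$. By Bernstein's theorem, it lies within $C\sqrt t\,e^{-cn}$ of a polynomial of degree $n$, uniformly on $[-1,1]$. On the other hand, the coefficients of the step function $(u^*)'$ in the orthonormal Legendre basis are of exact order $1/k$ for odd $k$. Its $L^2$-distance from the polynomials of degree $n$ is thus at least $cn^{-1/2}$. Taking $n=\lceil C'\log(2+t)\rceil$ with $C'$ large proves the second bound.
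\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the operators and centered networks considered here, the finite-width rate of \cite{HN} extends from $C_b^3$ to $H^2_{\rm loc}$ activations. Among the powers $z_+^q$ with $q\ge1$, it holds exactly for $q\ge3/2$. Below this threshold the network still follows the infinite-width kernel flow, and the error has exact order $m^{-(2q-1)/4}$. ReLU has the slowest rate in width. It is also the only one of these activations whose kernel flow converges exponentially, uniformly over the data, and this happens only in one dimension.

Several questions remain open. Our proofs use the centering of the output and a bounded initialization with inner weights away from zero, so they do not cover Gaussian weights. The lower bound is proved at small fixed times, and the constant in the upper bound grows exponentially with the time horizon. It would be useful to find the true long-time error of one-dimensional ReLU networks, to treat the non-Lipschitz range $1/2<q<1$, and to include finite step sizes and quadrature.

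\end{document}
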